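# Worst-Case Power and Optimal Rates in Testing Exponentiality Against a Trend Change in Mean Time to Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izadi and Fathimanesh (2018) tested exponentiality against life distributions whose mean time to failure in age replacement changes trend at most once. We study the smallest power of a test over all such distributions, with a density and a finite mean, at total variation distance at least $\epsilon$ from the exponential family. For their test we find the limit of this power in closed form. The test is asymptotically biased, and as $\epsilon\to0$ it needs a sample size of order $\epsilon^{-4}$. We prove that the best possible order is $\epsilon^{-2}$ and give a test that attains it. At level 0.05 and power 0.9, to leading order, their test needs about $5.54\,\epsilon^{-4}$ observations, the new test at most about $16.6\,\epsilon^{-2}$, and every test at least about $10.5\,\epsilon^{-2}$. Against decreasing mean time to failure we obtain the exact asymptotic minimax power.

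**Keywords:** Age replacement, Minimax lower bound, Non-monotonic ageing class, Total time on test transform, Total variation distance.

## 1 Introduction

Under age replacement, an item is exchanged when it fails or when it reaches a planned age $t$. Barlow and Proschan (1965) measured the benefit of this policy by the expected time to the first failure in service, the mean time to failure (MTTF). Throughout, a life distribution $F$ has a density $f$ on $(0,\infty)$ and a finite mean $\mu$. With $\overline F=1-F$, its MTTF is
$$M(t)=\frac{T(t)}{F(t)},\qquad T(t)=\int_0^t\overline F(x)\,dx .$$
The trend of $M$ is given by the sign of $\omega=F\overline F-fT$, which equals $F^2M'$ almost everywhere on $\{F>0\}$.

Tests of exponentiality against decreasing MTTF (DMTTF) were developed by Li and Xu (2008), Kayid et al. (2013) and Bhattacharyya et al. (2020). Izadi et al. (2018) introduced the classes with increasing then decreasing MTTF (IDMTTF) and decreasing then increasing MTTF (DIMTTF).

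**Definition 1.1.** We write $F\in\mathcal F_{ID}$ if, for some $0\le\tau<\infty$, $\omega\ge0$ a.e. on $(0,\tau)$ and $\omega\le0$ a.e. on $(\tau,\infty)$. Reversing both inequalities defines $\mathcal F_{DI}$. We write $F\in\mathcal F_D$ if $\omega\le0$ a.e.

Let $\mathcal E_\mu$ be the exponential distribution with mean $\mu$, and let $\mathcal E$ be the family of all these. To test $H_0:F\in\mathcal E$, Izadi and Fathimanesh (2018) used
$$\gamma(F,t)=\int_0^\infty \operatorname{sgn}(t-x)\,\omega(x)\,dx=\int_0^\infty K_F(t,x)\overline F(x)\,dx, \tag{1.1}$$
where $K_F(t,x)=1-2(F(t)-F(x))$ for $x\le t$ and $K_F(t,x)=1-2F(x)$ for $x>t$. The last expression also applies to the empirical distribution $F_n$ of a sample $X_1,\dots,X_n$. Their statistics against $\mathcal F_{ID}$ and $\mathcal F_{DI}$ are
$$\gamma^*=\sqrt n\,\sup_t\gamma(F_n,t)/\overline X,\qquad \kappa^*=\sqrt n\,\sup_t\{-\gamma(F_n,t)\}/\overline X .$$
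They derived the null limit and simulated the power in two parametric families. A supremum over the unknown turning point had been used for the mean residual life by Hawkins et al. (1992). Later, Khan et al. (2020) estimated $\tau$, and Khan et al. (2021) proposed further exact and asymptotic tests for these classes.

To our knowledge, no power guarantee over a whole class, and no bound for all tests, is available for this problem. Let $d(F,G)=\frac12\int|f-g|$. For a test $\phi$, put
$$\Pi_{ID}(\phi,\epsilon)=\inf\{E_F\phi:\ F\in\mathcal F_{ID},\ d(F,\mathcal E)\ge\epsilon\},$$
and define $\Pi_{DI}$ and $\Pi_D$ in the same way. We determine how small $\epsilon$ can be, as $n\to\infty$, if this power is to exceed the level.

* For $\gamma^*$ and $\kappa^*$ the critical order is $n^{-1/4}$, and we find the exact limiting power (Theorem 3.1). Bounded weights depending on $F_n$ cannot improve the order (Theorem 3.2).
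* No test improves on $n^{-1/2}$ (Theorem 4.1). The Kolmogorov–Smirnov test misses this order by at least a factor $\log n$ (Corollary 4.1).
* A logarithmic statistic attains $n^{-1/2}$ without knowledge of $\tau$ (Theorem 5.1).

The closest results of this kind concern other classes. Barlow and Doksum (1972) studied asymptotic minimaxity against increasing failure rate, with a Kolmogorov-type separation. Diakonikolas et al. (2015) tested identity in total variation for classes such as monotone hazard rate. Their bounds grow with the number of crossings of two densities, which a restriction on the MTTF does not control. Our lower bound uses the classical mixture method (see Ingster and Suslina, 2003).

Section 2 bounds the distance to $\mathcal E$ in terms of $\omega$. Section 3 treats $\gamma^*$ and $\kappa^*$, Section 4 gives the lower bound, and Section 5 gives the new test. Section 6 compares the sample sizes.

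## 2 Measures of departure from exponentiality

Write $x_u=\inf\{x:F(x)\ge u\}$, and let $F_e=T/\mu$ be the equilibrium distribution. Comparing $F$ with $F_e$ is a familiar route to exponential approximation (Peköz and Röllin, 2011). For $0<\eta<1/2$ define
$$\Gamma=\frac1\mu\int_0^\infty|\omega|,\qquad \Lambda_\eta=\int_{x_\eta}^{x_{1-\eta}}\frac{|\omega|}{T}=\int_{x_\eta}^{x_{1-\eta}}F\,\frac{|M'|}{M}.$$
On $\mathcal F_{ID}$ we have $\Gamma=\sup_t\gamma(F,t)/\mu$, so $\Gamma$ is the measure behind $\gamma^*$.

When $0<F(t)<1$, let $F^{[t]}$ have density $f$ on $(0,t]$ and density
$$p_t(x)=\frac{\overline F(t)}{M(t)}\,e^{-(x-t)/M(t)},\qquad x>t .$$
Its MTTF equals $M$ up to $t$ and is constant afterwards. Its mean is $M(t)$, and $d(F,F^{[t]})\le\overline F(t)$.

**Lemma 2.1.** *Let $P,Q$ be absolutely continuous distribution functions on $[0,\infty)$, with $Q>0$ on $(0,\infty)$, and let $w=PQ'-QP'$. Then $d(P,Q)^2\le\int|w|$. Moreover, if $P(s)>0$,*
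$$d(P,Q)\le\min\Big\{P(s),\Big(\int_0^s|w|\Big)^{1/2}\Big\}+\int_s^\infty\frac{|w|}{\max(P,Q)} .$$

**Proof:** Put $U=\max(P,Q)$ and $r=\min(P,Q)/U$, so that $U^2|r'|=|w|$ a.e. Let $V(t)$ be the total decrease of $|P-Q|=U-rU$ on $[0,t]$. Since $|P-Q|$ vanishes at $0$ and at $\infty$, we have $V(\infty)=d(P,Q)$. From
$$-(U-rU)'=(rU)'-U'=Ur'-(1-r)U'$$
we get $V\le rU\le P$ and $V'\le U(r')^+\le|w|/U$.

On $\{P>0\}$ put $z=V/r\le U$. Then
$$(V^2/r)'=2zV'-z^2r'\le U^2|r'|=|w| .$$
Indeed, $2zU-z^2\le U^2$ covers the case $r'\ge0$, and $V'=0$ when $r'<0$. Also $V^2/r\le PQ$, which tends to zero at the left end of $\{P>0\}$. Hence $V(s)^2\le V(s)^2/r(s)\le\int_0^s|w|$, and both claims follow. ∎

**Theorem 2.1.** *For every life distribution:*

*(i) $d(F,F_e)\le\sqrt\Gamma$ and $d(F_e,\mathcal E_\mu)\le2\Gamma$, so $d(F,\mathcal E)\le\sqrt\Gamma+2\Gamma$;*

*(ii) $d(F,\mathcal E)\le\Lambda_\eta+3\eta$ for every $0<\eta<1/2$.*

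**Proof:** Let $e(x)=e^{-x}1_{\{x>0\}}$ and $h=\overline F-f$. Let $\delta_t$ be the unit mass at $t$, and $\|\cdot\|$ the total variation norm. Since $(e^x\overline F)'=e^xh$,
$$\overline F-e=h*e,\qquad f-e=h*e-h. \tag{2.1}$$

(i) Scale so that $\mu=1$. The first bound is Lemma 2.1. Put $\Sigma=F+T$ and $v=(T-F)/\Sigma$. Then $v'=2\omega/\Sigma^2$ and $v(\infty)=0$. As a measure, $h=(\Sigma v)'$ therefore equals
$$\int_0^\infty v'(t)\int_0^t(\delta_t-\delta_x)\,d\Sigma(x)\,dt .$$
For $x<t$ we have $\|(\delta_t-\delta_x)*e\|\le2\min(1,t)\le2\Sigma(t)$, because $\Sigma(t)\ge F(t)+t\overline F(t)$. Thus $\|h*e\|\le2\int\Sigma^2|v'|=4\Gamma$, and (2.1) gives the second bound.

(ii) Let $s=x_\eta$, $m=x_{1/2}$ and $t=x_{1-\eta}$. Scale so that $M(m)=1$. For $x>m$, the densities of $F^{[t]}$ and $F^{[m]}$ differ by
$$1_{\{x\le t\}}\{f(x)-p_x(x)\}+\int_m^{x\wedge t}\partial_ap_a(x)\,da .$$
Here $f(x)-p_x(x)=-F(x)M'(x)/M(x)$, and
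$$\partial_ap_a(x)=p_a(x)\frac{M'(a)}{M(a)}\Big[\frac{F(a)}{\overline F(a)}-1+\frac{x-a}{M(a)}\Big].$$
The bracket is non-negative for $m\le a\le x$. Hence $\int_a^\infty|\partial_ap_a(x)|\,dx=F(a)|M'(a)|/M(a)$, and
$$d(F,F^{[m]})\le\eta+\int_m^tF|M'|/M .$$

Now replace $F$ by $F^{[m]}$, for which $h=0$ beyond $m$. This time put $v=1-1/M$, so that $T-F=Tv$ on $[s,m]$ and $v(m)=0$. Differentiating gives
$$h=h_0+\int_s^m\sigma_a\,v'(a)\,da,$$
where
$$h_0=1_{(0,s)}\Big(\frac{\overline F}{M(s)}-f\Big),\qquad \sigma_a=T(a)\delta_a-1_{(0,a)}\overline F .$$
We have $\|h_0\|\le2\eta$.

Write $\sigma_a-\sigma_a*e=T(a)\delta_a-k_a$. The function $k_a$ has integral $T(a)$, and it is non-negative. For $x<a$,
$$k_a(x)=\overline F(x)-(\overline F*e)(x)\ge\overline F(m)-T(m)=0,$$
while for $x>a$,
$$k_a(x)=\int_0^a(e^{a-x}-e^{y-x})\overline F(y)\,dy\ge0 .$$
So $\|\sigma_a-\sigma_a*e\|=2T(a)$. By (2.1),
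$$d(F^{[m]},\mathcal E_1)\le2\eta+\int_s^mT|v'|=2\eta+\int_s^mF|M'|/M .$$
Adding the two bounds completes the proof. ∎

The square root in (i) cannot be avoided, as the following distributions show.

**Example 2.1.** Let $\psi$ be continuous on $[0,1]$ and continuously differentiable on $(0,1]$, with $\psi'>0$, $\psi(0)=0$ and $\psi(1)=1$. For $0<a\le1$, put $\psi_a(u)=a\psi(u/a)$ for $u\le a$ and $\psi_a(u)=u$ for $u>a$. Define $F=F_{\psi,a}$ by
$$x_u=\int_0^u\frac{\psi_a'(v)}{1-v}\,dv .$$
Then $T(x_u)=\psi_a(u)$, $\mu=1$ and $M(x_u)=\psi_a(u)/u$. Thus the MTTF pattern of $\psi$ is compressed into the first fraction $a$ of the failures. For fixed $\psi$ and $a\to0$,
$$\Gamma=a^2\int_0^1|u\psi'-\psi|\,du,\qquad d(F,\mathcal E)=\frac a2\int_0^1|\psi'-1|\,du+O(a^2). \tag{2.2}$$

The first formula is a change of variables. The leading term of the second is $d(F,F_e)$, so Theorem 2.1(i) gives the upper bound. For the lower bound we need only consider means $\nu$ with $d(F,\mathcal E_\nu)\le d(F,\mathcal E_1)=O(a)$, and these satisfy $\nu=1+O(a)$. The set $A=\{f>\overline F\}$ lies in $(0,x_a)$, and $x_a\le a/(1-a)$. On $A$, the densities of $F_e$ and $\mathcal E_\nu$ are both $1+O(a)$. Hence $F(A)-\mathcal E_\nu(A)=d(F,F_e)+O(a^2)$.

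For $\psi(u)=u^p$, the coefficient of $a^2$ in $\Gamma$ is $|p-1|/(p+1)$. The coefficient of $a$ in $d(F,\mathcal E)$ is $\max_u|u^p-u|$. Both tend to one as $p\to0$ or $p\to\infty$. So the coefficient of $\sqrt\Gamma$ in Theorem 2.1(i) is sharp.

## 3 Worst-case power of the test for trend change

From now on $F$ may depend on $n$, and $o_p$, $O_p$ refer to any such sequence. The variables $Y_i=-\log\overline F(X_i)$ are standard exponential. Let $F_n^0$ be their empirical distribution. Put $L=\overline F_n/\overline F$, with $0/0=0$, and
$$T_n(x)=\int_0^xL\,dT,\qquad T_n^0(x)=\int_0^xL\,dF .$$
Then $nT_n$ is the total time on test of the $X_i$, and $nT_n^0(x)$ is that of the $Y_i$ at time $-\log\overline F(x)$.

Fix $\eta=n^{-3/4}$ and $t_*=x_{1-\eta}$. Since $L$ is a martingale, Doob's inequality gives
$$E\sup_{x\le x_u}(L(x)-1)^2\le\frac{4u}{n(1-u)},\qquad\text{so}\quad\sup_{x\le t_*}|L(x)-1|=O_p(n^{-1/8}). \tag{3.1}$$
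With $\theta=\eta\max_iY_i=o_p(n^{-1/2})$, we also have
$$\int_x^\infty L\,dF\le\overline F_n(x)\max_iY_i\le\theta L(x),\qquad x\ge t_*. \tag{3.2}$$

Let $Z_n(u)=\sqrt{3n}\,\gamma(F_n^0,-\log(1-u))$ for $0\le u\le1$. We recall its limit, found by Izadi and Fathimanesh (2018). We have $\gamma(F_n^0,t)=2A(t)-A(\infty)$, where $A(t)$ is the integral over $[0,t]$ of the empirical version of $F\,dT-T\,dF$. In terms of the independent standard exponential normalized spacings $e_j$,
$$n^2A(Y_{(k)})=\sum_{j\le k}(2j-k-2)e_j .$$
Between order statistics $A$ moves by at most $\max_je_j/n$. By Donsker's theorem, $\sqrt nA(Y_{(\lfloor nu\rfloor)})$ converges to a centred Gaussian process with covariance $\min(u,u')^3/3$. Hence $Z_n$ converges weakly, in the uniform metric, to
$$Z(u)=2B(u^3)-B(1),$$
where $B$ is a standard Brownian motion.

Put $R=\sup Z=2\max_{[0,1]}B-B(1)$, and let $\Phi$ be the standard normal distribution function. By the reflection principle, each of $(Z(0),R)$ and $(Z(1),R)$ has density $r\Phi'(r)$ on $\{(x,r):|x|<r\}$. In particular $R$ has the $\chi_3$ law (cf. Pitman, 1975). For $q>0$ and $b\ge0$, integration gives
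$$\pi(b):=P\{\max(Z(0)+b,\,R-b)>q\}=\Phi(b-q)+\Phi(-b-q)+2q\,\Phi'(b+q). \tag{3.3}$$
Its derivative is $\Phi'(b+q)\{e^{2qb}-1-2q(q+b)\}$. So $\pi$ decreases strictly from $\pi(0)=P(R>q)$ until the unique positive root $b_0$ of
$$e^{2qb}=1+2q(q+b).$$
It then increases to $\pi(\infty)=1$.

**Theorem 3.1.** *Let $\phi_n$ reject when $\sqrt3\,\gamma^*>q_n$, where $q_n\to q>0$. If $0<\epsilon_n\to0$ and $\sqrt{3n}\,\epsilon_n^2\to b\in[0,\infty]$, then*
$$\Pi_{ID}(\phi_n,\epsilon_n)\to\pi(\max(b,b_0)).$$
*The same holds for $\kappa^*$ and $\Pi_{DI}$.*

The limiting size is $\pi(0)>\pi(b_0)$, so these tests are asymptotically biased. The proof rests on an expansion that needs no moment assumption beyond the mean.

**Lemma 3.1.** *Scale $F$ so that $M(t_*)=1$. Let $\widetilde\omega=\omega$ on $(0,t_*]$ and $\widetilde\omega=L\omega$ on $(t_*,\infty)$. Put*
$$D_n(t)=\sqrt{3n}\int\operatorname{sgn}(t-x)\,\widetilde\omega(x)\,dx,\qquad J_n=\sqrt{3n}\int|\widetilde\omega| .$$
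*Then*
$$\sup_t\big|\sqrt{3n}\,\gamma(F_n,t)-Z_n(F(t))-D_n(t)\big|+|\overline X-1|=o_p(1)(1+J_n).$$

**Proof:** With $h=\overline F-f=f(M-1)+\omega/F$, formula (1.1) gives
$$\gamma(F_n,t)-\frac{Z_n(F(t))}{\sqrt{3n}}=\int K_{F_n}(t,x)L(x)h(x)\,dx,\qquad \overline X-\overline Y=\int Lh .$$
We split the integrals at $t_*$.

Let $\Gamma_n=\int_0^{t_*}|\omega|$. This is the measure $\Gamma$ of $F^{[t_*]}$, which has mean one. We have $\int_0^{t_*}h=0$, and $\int K_G(t,x)\,dG(x)=0$ for every continuous $G$. Applying (1.1) to $F^{[t_*]}$ therefore gives
$$\int_0^{t_*}K_F(t,x)h(x)\,dx=\int_0^{t_*}\operatorname{sgn}(t-x)\,\omega(x)\,dx .$$
By Theorem 2.1(i), $\int_0^{t_*}|h|\le2\sqrt{\Gamma_n}$. On $[x_{1/2},t_*]$ we have $|M-1|\le4\Gamma_n$, so the integral of $|h|$ over this interval is at most $4\Gamma_n$.

Also $|K_{F_n}L-K_F|\le|L-1|+4\sup|F_n-F|$. By (3.1), replacing $K_{F_n}L$ by $K_F$ on $(0,t_*]$ costs, uniformly in $t$,
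$$O_p\big(n^{-1/2}\Gamma_n^{1/2}+n^{-1/8}\Gamma_n\big)=o_p(n^{-1/2})(1+J_n).$$

For $x>t_*$ and $x\ne t$, we have $|K_{F_n}(t,x)-\operatorname{sgn}(t-x)|\le2\overline F_n(t_*)=o_p(1)$. By Fubini's theorem and (3.2),
$$\int_{t_*}^\infty L\,|M-1|\,dF\le\theta\int_{t_*}^\infty L\,|M'|\le\frac{\theta}{(1-\eta)^2}\int_{t_*}^\infty L\,|\omega| .$$
The integral over $(t_*,\infty)$ is thus $\int_{t_*}^\infty\operatorname{sgn}(t-x)L\omega\,dx+o_p(n^{-1/2})J_n$. The same bounds give $|\overline X-\overline Y|=O_p(n^{-1/2})(1+J_n)$. ∎

**Proof of Theorem 3.1:** Put $\Xi_n=\sup_t\{Z_n(F(t))+D_n(t)\}$. By Lemma 3.1, the test rejects when $\Xi_n+o_p(1)(1+J_n)>q$.

*Upper bound.* Let $b<b'<\infty$. Take $\psi(u)=u^p$ with $p$ so small that $b'\max_u|u^p-u|^2>b$. Choose $a=a_n$ so that $F=F_{\psi,a}$ has $\sqrt{3n}\,\Gamma=b'$. Then $F\in\mathcal F_{ID}$, and (2.2) gives $d(F,\mathcal E)\ge\epsilon_n$ for large $n$.

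Here $J_n=b'$. The function $D_n$ falls from $b'$ to $-b'$ on $[0,x_a]$ and is constant afterwards. Since $a_n\to0$, $\Xi_n$ converges in law to $\max(Z(0)+b',R-b')$. The power therefore tends to $\pi(b')$. Minimizing over $b'>b$ gives the upper bound.

*Lower bound.* Take any sequence $F\in\mathcal F_{ID}$ with $d(F,\mathcal E)\ge\epsilon_n$. The function $D_n$ increases up to $\tau$ and then decreases, with $D_n(\tau)=J_n$ and $D_n(0)=-D_n(\infty)$. Thus $\Xi_n\ge J_n-\sup|Z_n|$. It follows that, for each $\zeta>0$, the power is at least $P(\Xi_n>q+\zeta)-o(1)$.

If $\sqrt n\,\Gamma_n\to\infty$, the power tends to one. By passing to subsequences we may therefore assume $\Gamma_n=O(n^{-1/2})$. Let $s$ be the $n^{-1/8}$-quantile of $F$. Lemma 2.1 and Theorem 2.1(i), applied to $F^{[t_*]}$, give
$$\epsilon_n\le\eta+\Big(\int_0^s|\omega|\Big)^{1/2}+(n^{1/8}+2)\Gamma_n=\Big(\int_0^s|\omega|\Big)^{1/2}+o(n^{-1/4}).$$
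So $b_n=\sqrt{3n}\int_0^s|\omega|$ satisfies $\liminf b_n\ge b$.

Define $\beta_n=\max\{\sup_{t\le s}D_n(t),\,D_n(\infty)\}$. Then $D_n\ge-|D_n(0)|\ge-\beta_n$ everywhere. Moreover $\beta_n\ge b_n$. If $\tau\le s$, this holds because $\beta_n=J_n$. If $\tau>s$, it holds because $D_n(s)+D_n(\infty)=D_n(s)-D_n(0)=2b_n$. Since $F(s)\to0$,
$$\Xi_n\ge\max\{Z_n(\iota_n)+\beta_n,\ \sup Z_n-\beta_n\}-o_p(1), \tag{3.4}$$
where $\iota_n\in\{0,1\}$ is determined by $D_n$.

It remains to separate $D_n$ from $Z_n$. The function $D_n$ depends only on the $Y_i$ exceeding $\log(1/\eta)$. Generate each $Y_i$ from three independent variables: a value conditioned to lie below this threshold, a value conditioned to lie above it, and a Bernoulli($\eta$) variable that selects between them. Generate $Y_i'$ from the same lower value and fresh copies of the other two variables.

The sample $Y'$ is standard exponential and independent of $D_n$. The two empirical distributions differ uniformly by $O_p(\eta)$, and all observations are $O_p(\log n)$. By (1.1), the corresponding processes satisfy
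$$\sup|Z_n-Z_n'|=O_p(\sqrt n\,\eta\log n)=o_p(1).$$

Replace $Z_n$ by $Z_n'$ in (3.4) and condition on $D_n$. For $\iota=0,1$, the distribution function of $(Z_n'(\iota),\sup Z_n')$ converges uniformly to that of $(Z(0),R)$, which is uniformly continuous. Letting $\zeta\to0$ shows that the lower limit of the power is at least $\inf_{b'\ge b}\pi(b')$.

For $\kappa^*$, change the signs of $\omega$, $Z_n$ and $D_n$, and take $p$ large. ∎

It is natural to try inserting weights. Let $\omega_n$ be the signed measure $F_n\,dT_n-T_n\,dF_n$. Let $\mathcal G_n$ be families of functions on $[0,1]$, all bounded by one constant, and put
$$\Omega_n=\sqrt n\sup_{g\in\mathcal G_n}\int g(F_n)\,d\omega_n\Big/\overline X .$$
The choice $g(u)=\operatorname{sgn}(u_0-u)\,g_0(u)$ gives weighted analogues of $\gamma^*$, with the turning quantile $u_0$ either fixed or maximized over.

**Theorem 3.2.** *If $\Omega_n$ has a limit law under $H_0$, it has the same limit law under $F_{\psi,a_n}$ for each fixed $\psi$ and each $a_n=o(n^{-1/4})$.*

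**Proof:** Under $H_0$ the statistic has the law obtained by replacing $\omega_n$ by $\omega_n^0=F_n\,dT_n^0-T_n^0\,dF_n$ and $\overline X$ by $\overline Y$. On $[0,x_a]$, the total variations of $\omega_n$ and $\omega_n^0$ are at most $F_n(x_a)T_n(x_a)$ and $F_n(x_a)T_n^0(x_a)$. Both are $O_p(a^2)$.

Beyond $x_a$ we have $dT=dF$. There, by (3.1),
$$T_n-T_n^0=\overline X-\overline Y=\int_0^{x_a}(L-1)h=O_p(a^{3/2}n^{-1/2}).$$
Hence $\|\omega_n-\omega_n^0\|+|\overline X-\overline Y|=o_p(n^{-1/2})$. ∎

For $\psi(u)=u\pm u^2(1-u)/2$, the MTTF has a strict change of trend, and $d(F_{\psi,a},\mathcal E)$ is of order $a$. So the $n^{-1/4}$ barrier does not depend on admitting monotone alternatives.

## 4 A lower bound for all tests

Let $F_{(c)}=F_{\psi,1}$ with $\psi(u)=u^{1+c}$ and $c>-1$. Then $F_{(0)}=\mathcal E_1$. Also $T=F^{1+c}$, and hence $F\overline F=(1+c)fT$.

The next lemma adds narrow spikes or gaps to such a density while keeping the MTTF monotone. A sample cannot detect them, but they contribute fully to the total variation distance.

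**Lemma 4.1.** *Suppose that $F\overline F=(1+c(F))fT$ a.e., and that one of the following holds:*

*(a) $c$ is continuous on $[0,1]$ with $-1\le c<0$, and $\epsilon_F=\int_0^1|c|$;*

*(b) $c$ is a positive constant, $F=F_{(c)}$, and $\epsilon_F=c/(1+c)$.*

*If $0<\epsilon<\min(\epsilon_F,1/3)$, then for every $n$ and every test $\phi$, both $\Pi_{ID}(\phi,\epsilon)$ and $\Pi_{DI}(\phi,\epsilon)$ are at most $E_F\phi$. In case (a), so is $\Pi_D(\phi,\epsilon)$.*

**Proof:** Fix $\sigma<1$ so close to one that $\epsilon<\sigma\int|c|$ in case (a), or $\epsilon<\sigma c/(1+\sigma c)$ in case (b). For small $\zeta>0$, divide $(0,1)$ into cells $[u_j,u_{j+1})$, where $u_j=1/(1+e^{-j\zeta})$ and $j\in\mathbb Z$. Put $c_j=\sigma c(u_j)$. Let $\ell=\zeta$ in case (a), and $\ell=\sigma c/(1+\sigma c)$ in case (b).

Regard each cell as a circle. Independently in each cell, choose a uniformly rotated arc of relative length $\ell$. Let $A$ be the union of these arcs. On the $j$th cell define
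$$k(u)=1+c_j-c_j1_A(u)/\ell\ \ge0 ,$$
and let $G$ have density $k(F)f$. The function $k$ has average one on each cell, and its expectation is one at each point.

*Monotonicity.* The distributions $G$ and $F$ agree at each $x_{u_j}$. Hence $G/F$, $\overline G/\overline F$ and $T_G/T$ lie in $[e^{-\zeta},e^\zeta]$. For small $\zeta$, uniform continuity of $c$ gives, in case (a),
$$G\overline G/T_G\le e^{3\zeta}(1+c(F))f\le k(F)f .$$
In case (b), similarly, $G\overline G/T_G\ge e^{-3\zeta}(1+c)f\ge k(F)f$. So $G$ has decreasing MTTF in case (a) and increasing MTTF in case (b).

*Distance.* Since $G(x_{1/2})=1/2$, we have $d(G,\mathcal E_\nu)>0.4$ for all $\nu$ outside a fixed compact subset of $(0,\infty)$. The hypothesis implies $f>0$ a.e. on $\{0<F<1\}$. So under $\mathcal E_\nu$ the law of $F(X)$ has a density on $(0,1)$. For $\nu$ in the compact set, these densities form a compact subset of $L^1$.

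The bounded function $1_A-\ell$ integrates to zero on each cell, and the cells shrink as $\zeta\to0$. Thus, uniformly over these $\nu$ and over the arcs, the $\mathcal E_\nu$-probability of $\{F(X)\in A\}$ tends to $0$ in case (a) and to $\ell$ in case (b). Its $G$-probability tends to $\sigma\int|c|$ in case (a) and is $0$ in case (b). So for small $\zeta$, every realization has $d(G,\mathcal E)>\epsilon+\zeta$.

*Mixture.* When the $F(x_i)$ lie in distinct cells, the expected joint density of a sample from $G$ is $\prod_if(x_i)$. Under $F$, this condition fails with probability at most $n^2\zeta$. Hence the average of $E_G\phi$ over the arcs is at most $E_F\phi+n^2\zeta$.

Finally, replace $G$ by $G^{[t]}$, where $0<\overline G(t)\le\zeta$. Its MTTF is monotone and eventually constant, so it belongs to both $\mathcal F_{ID}$ and $\mathcal F_{DI}$, and in case (a) to $\mathcal F_D$. Its distance from $\mathcal E$ exceeds $\epsilon$, and the power changes by at most $n\zeta$. Let $\zeta\to0$. ∎

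Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 4.1.** *Let $\phi_n$ be any tests with $\limsup E_{\mathcal E_1}\phi_n\le\alpha\in(0,1)$. If $\epsilon_n>0$ and $\sqrt n\,\epsilon_n\to b<\infty$, then*
$$\limsup\Pi_{ID}(\phi_n,\epsilon_n)\le\Phi(b-z_{\alpha/2})+\Phi(-b-z_{\alpha/2}),$$
*and the same holds for $\Pi_{DI}$. Moreover, $\limsup\Pi_D(\phi_n,\epsilon_n)\le\Phi(b-z_\alpha)$.*

**Proof:** With $u=F_{(c)}(x)$, the density of $F_{(c)}$ is $(1-u)/\{(1+c)u^c\}$. It is positive and continuously differentiable in $c$ for each $x>0$. Its score is
$$-\frac1{1+c}-\log u+\frac{u+c(1-u)}{(1+c)u^{1+c}}\int_0^u\frac{v^c\{1+(1+c)\log v\}}{1-v}\,dv .$$
For $|c|\le1/2$, this is bounded by a constant times $1+|\log u|+|\log(1-u)|$. The Fisher information is therefore finite and continuous in $c$.

At $c=0$ the score is $H-g$, where $g(u)=1+\log u$ and $H(u)=\int_0^ug(v)(1-v)^{-1}dv$. Since $\{(1-u)H^2\}'=2gH-H^2$, the information equals $\int_0^1g^2=1$. This is the hazard rate identity of Efron and Johnstone (1990).

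A family with continuously differentiable root densities and continuous information is locally asymptotically normal (van der Vaart, 1998, Lemma 7.6 and Theorem 7.2). Fix $b'>b$. Under $\mathcal E_1$, the likelihood ratios of $F_{(\pm b'/\sqrt n)}$ thus converge jointly to $\exp(\pm b'\xi-b'^2/2)$, where $\xi$ is standard normal. These alternatives are contiguous to $\mathcal E_1$.

Their average likelihood ratio converges to $e^{-b'^2/2}\cosh(b'\xi)$. By the Neyman–Pearson lemma, the upper limit of the average of the two powers is at most $P(|\xi+b'|>z_{\alpha/2})$. For the negative sign alone, the bound is $\Phi(b'-z_\alpha)$. For large $n$, Lemma 4.1 applies to both alternatives with $\epsilon=\epsilon_n$. Let $b'\downarrow b$. ∎

The lemma also shows that the standard omnibus test does not reach this order.

**Corollary 4.1.** *Let $\phi_n$ be the asymptotic level $\alpha$ test based on $\sqrt n\sup_x|F_n(x)-1+e^{-x/\overline X}|$. If $0<\epsilon_n=o(n^{-1/2}\log n)$, then $\Pi_{ID}(\phi_n,\epsilon_n)$, $\Pi_{DI}(\phi_n,\epsilon_n)$ and $\Pi_D(\phi_n,\epsilon_n)$ have upper limit at most $\alpha$.*

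**Proof:** A standard exponential variable shifted by $a>0$ satisfies case (a), with $c(u)=-a/(a+u)$ and $\epsilon_F=a\log(1+1/a)$. For $a=3\epsilon_n/\log n$, we have $\epsilon_F>\epsilon_n$ when $n$ is large. The shift changes the statistic by $O_p(\sqrt n\,a)=o_p(1)$, so the power tends to $\alpha$. ∎

## 5 A test with the optimal rate

Theorem 2.1(ii) suggests estimating integrals of $\omega/T=F(\log M)'$ in place of integrals of $\omega$. Let $S_j=\sum_i\min(X_i,X_{(j)})$, so that the empirical MTTF at $X_{(j)}$ is $S_j/j$. Define
$$W_k=\sum_{j=1}^k\Big(j\log\frac{S_{j+1}}{S_j}-1\Big),\qquad \Lambda^*=\frac1{\sqrt n}\max_{0\le k\le n-1}(2W_k-W_{n-1}).$$
Apart from centring, $W_{n-1}$ is the classical logarithmic trend statistic $\sum_{j<n}\log(S_n/S_j)$ (see Ascher and Feingold, 1984), applied to the total times on test.

Under $H_0$, the ratios $S_j/S_{j+1}$ are independent Beta$(j,1)$ variables. So the variables $j\log(S_{j+1}/S_j)$ are independent and standard exponential. The null law of $\Lambda^*$ is thus free of $\mu$, and it converges to that of $R$, as does the null law of $\sqrt3\,\gamma^*$. Let $q_\alpha$ be the upper $\alpha$ point of $R$.

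**Theorem 5.1.** *Let $0<\epsilon_n\to0$ and $\sqrt n\,\epsilon_n\to b\in[0,\infty]$.*

*(i) The test $\phi_n=1\{\Lambda^*>q_\alpha\}$ has limiting size $\alpha$, and*
$$\liminf\Pi_{ID}(\phi_n,\epsilon_n)\ge\Phi(b-q_\alpha).$$
*The same holds for $\Pi_{DI}$ when every $W_k$ is replaced by $-W_k$.*

*(ii) The test $\phi_n=1\{-W_{n-1}>z_\alpha\sqrt n\}$ has limiting size $\alpha$, and $\Pi_D(\phi_n,\epsilon_n)\to\Phi(b-z_\alpha)$. It is therefore asymptotically minimax against $\mathcal F_D$.*

**Proof:** Take any sequence $F\in\mathcal F_{ID}$ with $d(F,\mathcal E)\ge\epsilon_n$, and keep the notation of Section 3. Let $S_j^0$ and $W_k^0$ be computed from the $Y_i$. With $N=T_n/T_n^0$,
$$W_k-W_k^0=n\int_{X_{(1)}}^{X_{(k+1)}}F_n\,d\log N ,$$
and $N$ is constant beyond $X_{(n)}$.

Choose $k=\min(nF_n(\tau),n-1)$. If $X_{(k)}\le\tau<X_{(k+1)}$ with $k\ge1$, then, because $T_n$ is increasing,
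$$n\int_\tau^{X_{(k+1)}}F_n\,d\log N\ge-k\log(S_{k+1}^0/S_k^0)\ge-O_p(\log n).$$
In the remaining cases this integral vanishes. Hence
$$\frac{2W_k-W_{n-1}}{\sqrt n}\ge\frac{2W_k^0-W_{n-1}^0}{\sqrt n}+\sqrt n\,I-o_p(1), \tag{5.1}$$
where
$$I=\int_{X_{(1)}}^\infty\operatorname{sgn}(\tau-x)\,F_n\,d\log N .$$
We shall show that
$$I\ge(1-o_p(1))\Lambda_\eta-o_p(n^{-1/2}). \tag{5.2}$$

*The range $x\le t_*$.* Write $N=M\rho$, where $\rho=(T_n/T)/(T_n^0/F)$. Doob's inequality, applied in reverse time, gives $\sup_{x\ge x_\eta}|F_n/F-1|=o_p(1)$. So the factor $M$ contributes
$$\int_{X_{(1)}}^{t_*}F_n\,|d\log M|\ge(1-o_p(1))\Lambda_\eta .$$
By integration by parts, the factor $\rho$ contributes at most $4\sup_{x\le t_*}|\log\rho(x)|$ in absolute value.

Now $T_n^0(x)/F(x)$ and $T_n(x)/T(x)$ are the averages of $L$ under the distributions
$$P_x=F(\cdot\wedge x)/F(x),\qquad Q_x=T(\cdot\wedge x)/T(x).$$
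By (3.1), with probability tending to one we have, for all $x\le t_*$ with $F(x)>0$,
$$|\log\rho(x)|\le4\,d(P_x,Q_x)\sup_{y\le x}|L(y)-1| .$$
Where $F(x)\le n^{-1/16}$, this is uniformly $O_p(n^{-17/32})$. Elsewhere, Lemma 2.1 with $s=x_\eta$ gives $d(P_x,Q_x)\le(\eta+\Lambda_\eta)/F(x)$. The bound is then uniformly $O_p(n^{-1/16})(\eta+\Lambda_\eta)$. Both errors are allowed in (5.2).

*The range $x>t_*$.* Here
$$d\log N=\frac{LF}{T_n}\,dM+\Big(\frac{LM}{T_n}-\frac L{T_n^0}\Big)dF .$$
Put $\Theta=\int_{t_*}^\infty L|M'|/T_n$, which is finite. The first term contributes at least $F_n(t_*)F(t_*)\Theta=(1-o_p(1))\Theta$ to $I$.

For the second term, use $M(x)\le M(t_*)+\int_{t_*}^x|M'|$ and the monotonicity of $T_n$ and $T_n^0$. Fubini's theorem and (3.2) bound its absolute contribution by
$$\theta\Theta+\theta L(t_*)\Big(\frac{M(t_*)}{T_n(t_*)}+\frac1{T_n^0(t_*)}\Big)=\theta\Theta+O_p(\theta).$$
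The total contribution of this range is therefore at least $-o_p(n^{-1/2})$. This proves (5.2).

By Theorem 2.1(ii), $\liminf\sqrt n\,\Lambda_\eta\ge b$. Along any subsequence with $F(\tau)\to u$, we have $k/n\to u$ in probability. The first term on the right of (5.1) then converges to $2B(u)-B(1)$, which is standard normal for every $u$. This proves (i) for $\mathcal F_{ID}$.

For $\mathcal F_{DI}$, reverse the signs and split at the last order statistic not exceeding $\tau$, that is, take $k=\max(nF_n(\tau)-1,0)$. The correction in (5.1) is again at least $-o_p(1)$, because $T_n$ is increasing. The proof of (5.2) is unchanged.

For (ii), take $\tau=0$ and $k=0$ in (5.1). The matching upper bound is Theorem 4.1. ∎

## 6 A numerical comparison

For a sequence of tests, let $n(\epsilon)$ be the smallest sample size from which the worst-case power stays at least $1-\beta$, where $1-\beta>\alpha$.

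By Theorem 3.1, the asymptotic level $\alpha$ tests based on $\gamma^*$ and $\kappa^*$ satisfy $\epsilon^4n(\epsilon)\to b_*^2/3$ as $\epsilon\to0$. Here $b_*>b_0$ solves $\pi(b_*)=1-\beta$, with $q=q_\alpha$. By Theorem 5.1, the new test satisfies $\limsup\epsilon^2n(\epsilon)\le(q_\alpha+z_\beta)^2$. Theorem 4.1 gives the bound for all tests. Table 1 evaluates these formulas; no simulation is involved.

**Table 1:** Rounded limiting constants as $\epsilon\to0$. Sample sizes are for power 0.9.

| $\alpha$ | 0.01 | 0.05 | 0.1 |
|---|---|---|---|
| $q_\alpha$ | 3.368 | 2.795 | 2.500 |
| Least limiting power $\pi(b_0)$ of $\gamma^*$ and $\kappa^*$ | 0.004 | 0.021 | 0.046 |
| $\gamma^*$ and $\kappa^*$: limit of $\epsilon^4n(\epsilon)$ | 7.21 | 5.54 | 4.77 |
| $\Lambda^*$: upper bound for $\epsilon^2n(\epsilon)$ | 21.62 | 16.62 | 14.30 |
| Any test: lower bound for $\epsilon^2n(\epsilon)$ | 14.88 | 10.51 | 8.56 |
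| Best test against $\mathcal F_D$: limit of $\epsilon^2n(\epsilon)$ | 13.02 | 8.56 | 6.57 |

For $\alpha=\epsilon=0.05$, the leading terms are about 890,000 observations for $\gamma^*$, at most about 6,650 for $\Lambda^*$, and at least about 4,200 for any test.

For $\mathcal F_{ID}$ and $\mathcal F_{DI}$, the optimal order is settled, but at fixed $\alpha$ and $\beta$ the optimal constant is only bracketed. The ratio of the two bounds tends to one as $\alpha\to0$ or $\beta\to0$. All comparisons here are asymptotic and concern the worst case. They do not say that $\Lambda^*$ is more powerful than $\gamma^*$ at every fixed alternative.

## References

Ascher, H., Feingold, H., 1984. *Repairable Systems Reliability*. Marcel Dekker, New York.

Barlow, R.E., Doksum, K.A., 1972. Isotonic tests for convex orderings. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* 1, 293–323.

Barlow, R.E., Proschan, F., 1965. *Mathematical Theory of Reliability*. Wiley, New York.

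Bhattacharyya, D., Khan, R.A., Mitra, M., 2020. A test of exponentiality against DMTTF alternatives via L-statistics. *Statist. Probab. Lett.* 165, 108853.

Diakonikolas, I., Kane, D.M., Nikishkin, V., 2015. Testing identity of structured distributions. *Proc. SODA 2015*. arXiv:1410.2266.

Efron, B., Johnstone, I.M., 1990. Fisher's information in terms of the hazard rate. *Ann. Statist.* 18, 38–62.

Hawkins, D.L., Kochar, S., Loader, C., 1992. Testing exponentiality against IDMRL distributions with unknown change point. *Ann. Statist.* 20, 280–290.

Ingster, Yu.I., Suslina, I.A., 2003. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Izadi, M., Fathimanesh, S., 2018. Testing exponentiality against a trend change in mean time to failure in age replacement. arXiv:1810.11480.

Izadi, M., Sharafi, M., Khaledi, B.E., 2018. New nonparametric classes of distributions in terms of mean time to failure in age replacement. *J. Appl. Probab.* 55. doi:10.1017/jpr.2018.82.

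Kayid, M., Ahmad, I.A., Izadkhah, S., Abouammoh, A.M., 2013. Further results involving the mean time to failure order, and the decreasing mean time to failure class. *IEEE Trans. Reliab.* 62, 670–678.

Khan, R.A., Bhattacharyya, D., Mitra, M., 2020. A change point estimation problem related to age replacement policies. *Oper. Res. Lett.* 48, 105–108.

Khan, R.A., Bhattacharyya, D., Mitra, M., 2021. Exact and asymptotic tests of exponentiality against nonmonotonic mean time to failure type alternatives. *Stat. Papers* 62, 3015–3045.

Li, X., Xu, M., 2008. Reversed hazard rate order of equilibrium distributions and a related ageing notion. *Stat. Papers* 49, 749–767.

Peköz, E.A., Röllin, A., 2011. New rates for exponential approximation and the theorems of Rényi and Yaglom. *Ann. Probab.* 39, 587–608.

Pitman, J.W., 1975. One-dimensional Brownian motion and the three-dimensional Bessel process. *Adv. Appl. Probab.* 7, 511–526.

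van der Vaart, A.W., 1998. *Asymptotic Statistics*. Cambridge University Press, Cambridge.
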